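# A short proof of the fast rate for randomized empirical dual optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Belomestny, Bender and Schoenmakers proved that, after randomization of the initial cash-flow, empirical minimization of the dual optimal stopping problem converges at the rate $n^{-2/(2+\alpha)}$, where $\alpha\in(0,2)$ is the entropy exponent of the martingale family. We derive this theorem from a scalar Chernoff bound, one union bound and a telescoping sum. No localization, peeling, offset process or concentration inequality for suprema is used. The resulting estimate has explicit constants, holds for every sample size and does not require boundedness. The accompanying optimality, bias and variance theorems follow from one pointwise identity.

*Keywords:* Optimal stopping, duality, randomization, fast rates, chaining

*MSC:* 60G40, 65C05, 91G60

## 1 Introduction

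The price of a Bermudan derivative is the value of an optimal stopping problem,

$$y^*=\sup_\tau \mathsf E[Z_\tau]. \tag{1.1}$$

Here $(Z_j)_{j=0,\dots,J}$ is nonnegative, square-integrable and adapted to a filtration $(\mathcal F_j)$, and $\tau$ runs through the stopping times with values in $\{0,\dots,J\}$. We take $\mathcal F_0$ trivial, $Z_0=0$ and $y^*>0$. Any exercise rule gives a lower bound on $y^*$. Upper bounds come from the duality of Rogers [2002] and Haugh and Kogan [2004],

$$y^*=\min_{M\in\mathcal M}\mathsf E[\mathcal Z(M)],\qquad \mathcal Z(M):=\max_{0\le j\le J}(Z_j-M_j), \tag{1.2}$$

where $\mathcal M$ consists of the martingales with $M_0=0$.

Desai et al. [2012] minimize a sample version of (1.2) by linear programming. The minimizer can make $\mathcal Z(M)$ highly variable, even though some optimal martingales make it constant; see Schoenmakers et al. [2013]. Remedies include a variance penalty (Belomestny [2013]) and randomization of the martingales (Belomestny and Schoenmakers [2021]). Belomestny, Bender and Schoenmakers [2023], cited below as BBS, instead replace $Z_0$ by an independent random variable. Their Theorems 4.1 and 4.2 show that the excess value in the randomized problem controls both bias and variance in the original one. Their main convergence result, Theorem 5.1, bounds this excess for the empirical minimizer by a multiple of $n^{-2/(2+\alpha)}$.

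There are three known routes to a rate of this kind.

- **Localization.** BBS study suprema over sublevel sets of the objective. They combine a fixed-point lemma from Koltchinskii [2011], Talagrand's inequality in the form of Bousquet [2002], and an entropy bound from Viens and Vizcarra [2007].
- **Peeling.** With sub-Gaussian increments, one can prove a maximal inequality by chaining and then apply it on a sequence of shells around the optimum. See van de Geer [2000] and, for a recent finite-dimensional treatment, Zekhnini et al. [2026]. Convexity can replace the shells (van de Geer [2007]), but BBS do not assume it.
- **Offset processes.** Rakhlin and Sridharan [2014] and Liang et al. [2015] subtract a quadratic term from the process and begin chaining at the critical scale. The work closest to ours is Balázs et al. [2016], which treats general losses and already avoids both peeling and Talagrand's inequality. It chains a negatively biased process. The first step of the chain needs a separate exponential moment condition, derived from a Bernstein condition, and the empirical approximation error needs a bound of its own.

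The aim of this paper is a proof with fewer parts than any of these. Chaining goes back to Kolmogorov and Dudley [1967], and we take from the third route the idea of starting it at the critical scale. We apply it to the sampling error itself, root the chain at the comparison martingale, and bound every link by the same inequality, in proportion to its length. Then no shells, biased process, additional moment condition or separate event for the approximation error are needed. The whole probabilistic argument is a single chain, written out in full, and the theorem follows by factoring a difference of squares.

Section 2 recalls duality and explains the idea. Section 3 states the results on randomization and Section 4 the convergence theorem. The proofs are in Section 5, and two scalar inequalities are in the appendix.

## 2 Duality in brief, and the idea of the proof

For $M\in\mathcal M$, optional sampling gives $\mathsf E[Z_\tau]=\mathsf E[Z_\tau-M_\tau]\le\mathsf E[\mathcal Z(M)]$. Hence

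$$\mathsf E[\mathcal Z(M)]\ge y^*. \tag{2.1}$$

The Snell envelope $Y^*$ is a supermartingale that dominates $Z$ and starts at $y^*$. Its Doob martingale $M^*$ therefore satisfies $Z_j\le Y_j^*\le y^*+M_j^*$, so $\mathcal Z(M^*)\le y^*$. By (2.1), $M^*$ belongs to the set of *surely optimal* martingales

$$\mathcal M^{\circ\circ}:=\{M\in\mathcal M:\ \mathcal Z(M)=y^*\text{ a.s.}\}.$$

Randomization makes the dual objective grow quadratically away from $\mathcal M^{\circ\circ}$. A classical stability principle says that a perturbation with Lipschitz constant $\ell$ moves the minimizer of such an objective by $O(\ell)$; see Bonnans and Shapiro [2000, Proposition 4.32]. Our perturbation, the sampling error $X$, need not be Lipschitz. It suffices, however, to have

$$X(\psi)-X(\bar\psi)\le \ell\,\big(d(\psi,\bar\psi)+\delta\big)\quad\text{for all }\psi\in\Psi_0, \tag{2.2}$$

where $\Psi_0$ is the parameter set, $d$ is a distance on it, $\bar\psi$ is one fixed parameter and $\delta$ is small. A chain from $\bar\psi$ to $\psi$ gives exactly this. Its first link has length about $d(\psi,\bar\psi)$, and all the other links together contribute the term $\ell\delta$.

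## 3 Randomizing the initial cash-flow

Let $A\ge0$ be integrable and independent of $\mathcal F_J$. Replacing $Z_0=0$ by $A$ turns the nonnegative variable $\mathcal Z(M)$ into $\mathcal Z_A(M):=\max\{A,\mathcal Z(M)\}$. Put

$$D(M):=\mathsf E[\mathcal Z_A(M)]-\mathsf E[\max\{A,y^*\}],\qquad p:=\mathsf P(A\le y^*).$$

The following statement contains Theorems 4.1 and 4.2 of BBS, with $9/4$ in place of their constant $8/3$.

**Theorem 3.1** *Let $M\in\mathcal M$.*

*(i) Bias: $D(M)\ge p\,(\mathsf E[\mathcal Z(M)]-y^*)\ge0$, and $D$ vanishes on $\mathcal M^{\circ\circ}$. In particular, the randomized problem has value $\mathsf E[\max\{A,y^*\}]$.*

*(ii) Optimality: If $\mathsf P(y^*-\epsilon<A\le y^*)>0$ for every $\epsilon>0$, then $D(M)=0$ only if $M\in\mathcal M^{\circ\circ}$.*

*(iii) Variance: If $\mathcal Z(M)\le K$ a.s. for some $K>y^*$, and $A$ has a density $f$ with $f\ge f_*>0$ on $[y^*/3,K]$, then*

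$$\mathsf{Var}(\mathcal Z(M))\le\mathsf E[(\mathcal Z(M)-y^*)^2]\le\frac{9}{4f_*}\,D(M).$$

## 4 Empirical minimization of the randomized dual

Let $(M(\psi))_{\psi\in\Psi}$ be a family in $\mathcal M$ containing a surely optimal martingale $M(\psi^{\circ\circ})$. We optimize over a subset $\Psi_0\subset\Psi$, which need not contain $\psi^{\circ\circ}$. Write $\mathcal Z(\psi)$, $\mathcal Z_A(\psi)$ and $D(\psi)$ for the quantities attached to $M(\psi)$, and let

$$d(u,v):=\mathsf E[|\mathcal Z(u)-\mathcal Z(v)|^2]^{1/2}.$$

Given independent copies $\mathcal Z_A^{(1)},\dots,\mathcal Z_A^{(n)}$ of the process $\mathcal Z_A$, define

$$\mathcal Q_A(\psi):=\mathsf E[\mathcal Z_A(\psi)],\qquad \mathcal Q_{A,n}(\psi):=\frac1n\sum_{i=1}^n\mathcal Z_A^{(i)}(\psi),\qquad X:=\mathcal Q_A-\mathcal Q_{A,n}.$$

Thus $D(\psi)=\mathcal Q_A(\psi)-\mathcal Q_A(\psi^{\circ\circ})$. Let $\psi_n^A$ minimize $\mathcal Q_{A,n}$ over $\Psi_0$.

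As usual, the empirical process is understood to be separable. This means that there is a countable set $S\subset\Psi_0$ such that, almost surely, every $\psi\in\Psi_0$ admits points $u_m\in S$ with $d(u_m,\psi)\to0$ and $X(u_m)\to X(\psi)$. This convention is implicit in BBS; see Remark 4.3.

We use the following three conditions, with constants $0<\lambda\le1$, $0<\alpha<2$ and $B,L,\varkappa\ge1$.

**(G) Growth.** $D(\psi)\ge\lambda\,d^2(\psi,\psi^{\circ\circ})$ for all $\psi\in\Psi_0$.

**(I) Increments.** For all $u,v\in\Psi_0$ with $d(u,v)>0$,

$$\mathsf E\left[\exp\left(\frac{|\mathcal Z_A(u)-\mathcal Z_A(v)|^2}{B\,d^2(u,v)}\right)\right]\le L.$$

**(E) Entropy.** For every $\epsilon>0$, the set $\Psi_0$ contains an $\epsilon$-net for $d$ with at most $\exp(\varkappa\epsilon^{-\alpha})$ points.

Since $\mathcal Z(\psi^{\circ\circ})=y^*$, Theorem 3.1(iii) gives (G) with $\lambda=\min\{1,4f_*/9\}$ whenever its assumptions hold throughout $\Psi_0$. Set

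$$\sigma:=\sqrt{8BL},\qquad c:=\frac{3}{1-2^{1-2/\alpha}},\qquad \rho:=\lambda^{-\frac{2-\alpha}{2+\alpha}}\Big(\frac{\varkappa}{n}\Big)^{\frac{2}{2+\alpha}}.$$

**Theorem 4.1** *Assume (G), (I) and (E), and fix $\bar\psi\in\Psi_0$, $n\ge1$ and $t>0$.*

*(i) With probability at least $1-2e^{-t}$,*

$$\sqrt{D(\psi_n^A)}\le\sqrt{D(\bar\psi)}+(c+2)\,\sigma\sqrt\rho+\sigma\sqrt{\frac{t}{n\lambda}}. \tag{4.1}$$

*(ii) If, for some $H\ge1$, one has $\mathcal Z(\psi)\le H$ a.s. for each $\psi\in\Psi_0$, then (i) also holds with $3H$ in place of $\sigma$ in the last term.*

**Corollary 4.2 (BBS, Theorem 5.1)** *Under the assumptions of Theorem 4.1(ii), suppose that $D(\bar\psi)\le C_0\,n^{-2/(2+\alpha)}$. Then, with probability at least $1-2e^{-t}$,*

$$0\le\mathcal Q_A(\psi_n^A)-\mathcal Q_A(\psi^{\circ\circ})\le C\max\left\{\lambda^{-\frac{2-\alpha}{2+\alpha}}\Big(\frac{\varkappa L^2}{n}\Big)^{\frac2{2+\alpha}},\ \frac{tH^2}{n\lambda}\right\}, \tag{4.2}$$

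*where $C=3C_0+24(c+2)^2B+27$.*

**Discussion:** Conditions (G), (I) and (E) follow from (5.5), (5.6) and (5.7) of BBS, with $\lambda=\lambda_{\min}$, $L=L_{\max}$ and $H=H_{\max}$. Requiring $B,L\ge1$ loses nothing, since (I) persists when they are enlarged. BBS impose the entropy bound only for $\epsilon\le2H$, but for larger $\epsilon$ a single point is a net. Their conclusion is (4.2) for $n\ge n_0$, with probability at least $1-4e^{-t}$ and a constant independent of $n$ and $t$.

*Part (i) alone proves that statement*, by squaring (4.1). Part (ii) serves only to make $C$ independent of $L$ as well, so that every parameter dependence displayed in (4.2) is uniform. Because the bounds hold for each $n$ separately, $\Psi_0$ and the constants may vary with $n$.

**Remark 4.3** Separability holds if $\Psi_0$ is countable. By dominated convergence, it also holds if $\Psi_0$ is a separable metric space, $\psi\mapsto M(\psi)$ is pathwise continuous and $\mathcal Z$ is bounded. The inequalities for suprema invoked by BBS presuppose such a convention, and the theorem is false without one.

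To see this, let $J=1$, $Z_1=1$ and $\mathcal F_1=\sigma(U)$, with $U$ uniform on $[-1,1]$ and $A$ uniform on $[0,2]$. For $\gamma\in\{0,1\}$ and finite $F\subset[-1,1]$, let $M_1(\gamma,F)$ equal $1$ if $U\in F$ and $\gamma\operatorname{sign}U$ otherwise. Then $D(\gamma,F)=\gamma/4$ and distances equal $|\gamma-\gamma'|$, so (G), (I) and (E) hold. Yet $(1,F)$ is an empirical minimizer whenever $F$ is the set of sampled values of $U$.

## 5 Proofs

### 5.1 Preliminaries

The next lemma is deterministic, and it is the only place where (G) is used.

**Lemma 5.1** *Assume (G). For any sample on which (2.2) holds with $\ell,\delta>0$,*

$$\sqrt{D(\psi_n^A)}\le\sqrt{D(\bar\psi)}+\delta\sqrt\lambda+\ell/\sqrt\lambda .$$

**Proof.** Put $z=\sqrt{D(\psi_n^A)}$ and $a=\sqrt{D(\bar\psi)}+\delta\sqrt\lambda>0$. By (G) and the triangle inequality through $\psi^{\circ\circ}$, we have $d(\psi_n^A,\bar\psi)+\delta\le(z+a)/\sqrt\lambda$. Since $\mathcal Q_{A,n}(\psi_n^A)\le\mathcal Q_{A,n}(\bar\psi)$,

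$$z^2-a^2\le \mathcal Q_A(\psi_n^A)-\mathcal Q_A(\bar\psi)\le X(\psi_n^A)-X(\bar\psi)\le\frac{\ell}{\sqrt\lambda}\,(z+a).$$

Divide by $z+a$. ■

### 5.2 Proof of Theorem 3.1

Write $y=y^*$ and $V=\mathcal Z(M)$. Checking the cases $a\le y$ and $a>y$ gives

$$\max\{a,v\}-\max\{a,y\}=(v-y)\mathbf 1_{\{a\le y\}}+|v-a|\,\mathbf 1_{\{v\wedge y<a\le v\vee y\}}.$$

This is a form of the identity of Knight [1998]; an integrated version is formula (7.11) of BBS. By independence,

$$D(M)=p\,(\mathsf E[V]-y)+\mathsf E[R(V)],\qquad R(v):=\mathsf E\big[|v-A|\,\mathbf 1_{\{v\wedge y<A\le v\vee y\}}\big]\ge0.$$

By (2.1), both summands are nonnegative. They vanish on the nonempty set $\mathcal M^{\circ\circ}$, which proves (i).

Under the hypothesis of (ii), $p>0$ and $R(v)>0$ for $v<y$. So $D(M)=0$ forces $\mathsf E[V]=y$ and $V\ge y$ a.s., whence $V=y$ a.s.

For (iii), let $v\in[0,K]$. Then $y+w(v-y)\in[y/3,K]$ for $0\le w\le2/3$, and so

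$$R(v)=(v-y)^2\int_0^1(1-w)f\big(y+w(v-y)\big)\,dw\ge\tfrac49f_*\,(v-y)^2.$$

Now use $D(M)\ge\mathsf E[R(V)]$. ■

### 5.3 Proof of Theorem 4.1

**(i)** We may assume $e^{-t}<1/2$. Lemma A.1, applied to $(\mathcal Z_A(u)-\mathcal Z_A(v))/(\sqrt B\,d(u,v))$, gives

$$\mathsf P\big(X(u)-X(v)>\sigma x\,d(u,v)\big)\le e^{-nx^2},\qquad u,v\in\Psi_0,\ x>0. \tag{5.1}$$

This includes the case $d(u,v)=0$, in which $X(u)=X(v)$ a.s. Put

$$r:=\sqrt{\rho/\lambda},\qquad r_k:=4^{-k/\alpha}r,\qquad s:=\sqrt{2\lambda\rho+t/n}.$$

The definition of $\rho$ says that $\varkappa r^{-\alpha}=n\lambda\rho$. By (E), there are $r_k$-nets $T_k\subset\Psi_0$, $k\ge0$, with $\log|T_k|\le4^kn\lambda\rho$. Let $T_{-1}:=\{\bar\psi\}$.

*The union bound.* Consider the event

$$X(u)-X(v)\le2^k\sigma s\,d(u,v)\qquad\text{for all }k\ge0,\ u\in T_k,\ v\in T_{k-1}. \tag{5.2}$$

By (5.1), it fails with probability at most

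$$\sum_{k\ge0}e^{2\cdot4^kn\lambda\rho}\,e^{-4^kns^2}=\sum_{k\ge0}e^{-4^kt}\le\frac{e^{-t}}{1-e^{-t}}\le2e^{-t}.$$

*The telescoping sum.* For $\psi\in S$, choose $\pi_k\in T_k$ with $d(\pi_k,\psi)\le r_k$, and let $\pi_{-1}=\bar\psi$. Since $|\mathcal Z_A(u)-\mathcal Z_A(v)|\le|\mathcal Z(u)-\mathcal Z(v)|$, we have $\mathsf E|X(\pi_k)-X(\psi)|\le2r_k$. This is summable, so $X(\pi_k)\to X(\psi)$ a.s. Hence, almost surely on (5.2),

$$\begin{aligned}X(\psi)-X(\bar\psi)&\le\sigma s\sum_{k\ge0}2^k\,d(\pi_k,\pi_{k-1})\\&\le\sigma s\Big(d(\psi,\bar\psi)+r_0+\sum_{k\ge1}2^k(r_k+r_{k-1})\Big)=\sigma s\,\big(d(\psi,\bar\psi)+cr\big).\end{aligned} \tag{5.3}$$

The last step uses $3\sum_{k\ge0}2^kr_k=cr$, where the series converges because $\alpha<2$. Since $S$ is countable, (5.3) holds simultaneously on $S$, and by separability on all of $\Psi_0$.

Lemma 5.1 with $\ell=\sigma s$ and $\delta=cr$ now gives

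$$\sqrt{D(\psi_n^A)}\le\sqrt{D(\bar\psi)}+c\sqrt\rho+\sigma s/\sqrt\lambda .$$

This implies (4.1), because $\sigma\ge1$ and

$$s/\sqrt\lambda\le2\sqrt\rho+\sqrt{t/(n\lambda)}. \tag{5.4}$$

**(ii)** By (i), we may assume $3H<\sigma$. The variable $\mathcal Z_A(u)-\mathcal Z_A(v)$ is bounded by $H$ in absolute value and has second moment at most $d^2(u,v)$. By Lemma A.2, we may therefore replace the threshold for $k=0$ in (5.2) by $2s\,d(u,v)+Hs^2$ without changing the probability estimate. As $\sigma\ge2$, the bound (5.3) becomes

$$X(\psi)-X(\bar\psi)\le2s\,d(\psi,\bar\psi)+Hs^2+c\sigma sr.$$

Apply Lemma 5.1 with $\ell=2s$ and $\delta=(Hs+c\sigma r)/2$. Since $\lambda\le1\le H$, we get

$$\sqrt{D(\psi_n^A)}\le\sqrt{D(\bar\psi)}+c\sigma\sqrt\rho+3Hs/\sqrt\lambda.$$

The claim follows from (5.4) and $3H<\sigma$. ■

### 5.4 Proof of Corollary 4.2

The lower bound is Theorem 3.1(i). Since $\lambda\le1\le\varkappa$, we have $D(\bar\psi)\le C_0\rho$. Squaring the bound of Theorem 4.1(ii) gives

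$$D(\psi_n^A)\le3C_0\rho+24(c+2)^2BL\rho+27\,\frac{tH^2}{n\lambda}.$$

Finally, $\rho\le L\rho\le L^{4/(2+\alpha)}\rho$, and the last quantity is the first entry of the maximum in (4.2). ■

## A Supplementary material

Both facts below are classical and concern independent copies $Y_1,\dots,Y_n$ of a single real random variable $Y$. We write $\bar Y_n$ for their average.

**Lemma A.1** *If $\mathsf E[e^{Y^2}]\le L$, then $\mathsf P(\mathsf E[Y]-\bar Y_n>\sqrt{8L}\,x)\le e^{-nx^2}$ for all $x>0$.*

**Proof.** The variable $W=Y_2-Y_1$ is symmetric, and $W^2/4\le(Y_1^2+Y_2^2)/2$. By convexity, $\mathsf E[e^{W^2/4}]\le L$, so $\mathsf E[W^{2k}]\le4^kk!\,L$. Jensen's inequality, the bound $(2k)!\ge2^k(k!)^2$ and $L\ge1$ give

$$\mathsf E\big[e^{\theta(\mathsf E[Y]-Y)}\big]\le\mathsf E\big[e^{\theta W}\big]\le1+L\sum_{k\ge1}\frac{(2\theta^2)^k}{k!}\le e^{2L\theta^2}.$$

By Markov's inequality, the probability in question is at most $\exp(2nL\theta^2-n\theta\sqrt{8L}\,x)$ for every $\theta>0$. Take $\theta=x/\sqrt{2L}$. ■

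The second fact is Bernstein's inequality; see Boucheron et al. [2013, Theorem 2.10]. It is needed only for the refinement in Theorem 4.1(ii).

**Lemma A.2** *If $|Y|\le H$ a.s. and $\mathsf E[Y^2]\le v^2$ with $v\ge0$, then $\mathsf P(\mathsf E[Y]-\bar Y_n>\sqrt2\,vx+Hx^2/3)\le e^{-nx^2}$ for all $x>0$.*
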